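# Sample Compression from the Minority Class Alone: A Forest Dichotomy for Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussain et al. (2007) bound the error of a sample-compressed classifier on each class separately. Their bound for the minority class becomes vacuous as the majority class grows, unless the compression set avoids majority examples and the message stays short. We ask when such compression is possible, and settle the question for every family of concept classes defined by finitely many forbidden label patterns. If the negative labels of some forbidden pattern form a forest, every class in the family has a randomized compression scheme that keeps $O(\log m_p)$ of the $m_p$ minority examples and no majority example. Its message length does not depend on the majority class, and it makes no false positive anywhere. Otherwise, the family contains a class of VC dimension at most two for which every scheme gives a vacuous bound under sufficient imbalance. The same criterion decides whether positive examples alone suffice to learn a short list containing an accurate classifier with no false positives. The proof strengthens a theorem of Scott, Seymour and Spirkl on bipartite graphs with an excluded forest.

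**Keywords:** sample compression, imbalanced data, learning from positive examples, set covering machines, forbidden patterns

## 1. Introduction

A classifier that can be rebuilt from a few training examples and a short message generalizes well (Littlestone and Warmuth, 1986). This principle underlies the set covering machine (SCM) of Marchand and Shawe-Taylor (2002). It also has a converse: every class of finite VC dimension has a compression scheme of bounded size (Moran and Yehudayoff, 2016), and even of size polynomial in that dimension (Cai et al., 2026).

Hussain et al. (2007) adapted the principle to imbalanced data, with $m_p$ positive (minority) examples and $m_n$ negative (majority) examples. In their bound on the minority error, each retained negative example costs about $(\ln m_n)/m_p$. Collecting more majority data therefore weakens the guarantee, and eventually destroys it. The general schemes just cited keep examples of both classes, so they suffer from this effect.

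Can the effect be avoided by compressing differently? One would have to describe a classifier using only minority examples, and yet exclude arbitrarily many majority examples that the reconstruction function never sees. We know of two general settings where this is possible. The first consists of the classes that are learnable from positive examples alone (Natarajan, 1987; Geréb-Graus, 1989). This condition is so restrictive that it fails for complements of single points. The second consists of classes with cell decompositions, such as semi-algebraic classes of fixed complexity (Chazelle et al., 1991; Chernikov et al., 2020).

We seek an answer in the language of VC theory. A class has finite VC dimension exactly when some finite pattern of labels does not occur in it. So we ask *which* forbidden patterns guarantee compression from the minority class. The answer is that the negative labels of the pattern, read as the edges of a bipartite graph, must form a forest.

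Section 3 shows that the condition is necessary. Section 4 shows that it is sufficient, which is the main work. Its core is a structural theorem. Suppose that a forest is excluded and that every classifier rejects only a small part of an unknown distribution. Then a bounded number of examples suffices to find a bounded number of large sets such that *every* classifier accepts one of them entirely. Section 5 compares these results with earlier work and states their limits.

## 2. Preliminary Definitions

The input space $X$ is countable. We identify a classifier with the set of points that it labels positive, so a class $\mathcal H$ is a family of subsets of $X$.

The *conflict graph* of $\mathcal H$ is the bipartite graph between points and classifiers in which $x$ is adjacent to $h$ when $x\notin h$. We call the two sides of any bipartite graph its points and its classifiers, and write $\Gamma(v)$ for the neighborhood of a vertex $v$. Two sets of vertices are *anticomplete* if no edge joins them. Thus $A\subseteq h$ exactly when $A$ is anticomplete to $h$.

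**Definition 1** *A* pattern *is a finite bipartite graph with a point side and a classifier side. A bipartite graph* excludes *a pattern if it has no induced subgraph isomorphic to the pattern with the sides respected. A class excludes a pattern if its conflict graph does.*

Equivalently, a pattern is a finite table of labels, and its edges are the negative entries.

A *reconstruction function* $\Phi$ maps a compression set $\Lambda$ and a message $\sigma$ to a classifier, which need not belong to $\mathcal H$. Messages have prior weights $P_\Lambda(\sigma)$, whose sum over $\sigma$ is at most one. Suppose that $\Lambda$ contains $d_p$ positive and $d_n$ negative training examples, and that $f=\Phi(\Lambda,\sigma)$ is correct on $\Lambda$ and errs on $k_p$ positive training examples. Write $\mathrm{er}_{\mathcal P}$ and $\mathrm{er}_{\mathcal N}$ for the error probabilities on the two classes, and put $\zeta(a)=6\pi^{-2}(a+1)^{-2}$. Theorem 2 of Hussain et al. (2007) gives, with probability at least $1-\delta$,

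$$
\mathrm{er}_{\mathcal P}(f)\le 1-\exp\left(-\frac{1}{m_p-d_p-k_p}\ln\frac{\binom{m_p}{d_p}\binom{m_n}{d_n}\binom{m_p-d_p}{k_p}}{\zeta(d_p)\zeta(d_n)\zeta(k_p)P_\Lambda(\sigma)\,\delta}\right).\tag{1}
$$

We allow *randomized* schemes, in which $\Phi$ and the priors depend on a random seed. The seed is drawn independently of the data and is known to the compressor. Equation 1 still holds, by conditioning on the seed.

We use the following form of the $\varepsilon$-net theorem (Haussler and Welzl, 1987). For all $d$ and $\varepsilon>0$ there is an $M$ such that, for any distribution and any family of sets of VC dimension at most $d$, a sample of $M$ independent draws meets every set of measure greater than $\varepsilon$ with probability at least $1/2$. In a graph that excludes a pattern $Q$, the neighborhoods on either side have VC dimension less than $|V(Q)|$, since a shattered set of that size would produce $Q$.

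## 3. An Unavoidable Dependence on the Majority Class

**Theorem 2** *Let $\mathcal Q$ be a finite set of patterns, none of which is a forest. There are a constant $c>0$ and a class $\mathcal H$ of VC dimension at most two, excluding every pattern in $\mathcal Q$, with the following property.*

*Fix any randomized reconstruction function, any sufficiently large $m_n$, and $1\le m_p\le c\ln m_n$. Then there are $h\in\mathcal H$ and distributions on $h$ and on $X\setminus h$ such that, with probability at least $1/2$ over the seed and $m_p$ positive and $m_n$ negative independent examples, every pair $(\Lambda,\sigma)$ that reconstructs a consistent classifier satisfies*
$$d_n\ge1,\qquad\text{or}\qquad d_p=m_p,\qquad\text{or}\qquad P_\Lambda(\sigma)<m_n^{-c}.$$

In each of these cases, Equation 1 certifies nothing better than $1-1/e$.

**Proof** Let $g\ge6$ exceed the order of every pattern in $\mathcal Q$, and put $\beta=1/(3g)$. For large $n$ there is a bipartite graph $G_n$ with $n$ vertices on each side that has

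- no cycle of length at most $g$,
- at most $n^{3/2}$ edges, and
- no anticomplete set of points and set of classifiers that both have size at least $n^{1-\beta}$.

To see this, follow Erdős (1959). Take $2n$ vertices on each side and include each edge with probability $p=n^{1/(2g)-1}$. The expected number of short cycles is at most $g(2np)^g=o(n)$, and the expected number of edges is $o(n^{3/2})$. With $s=\lceil n^{1-\beta}\rceil$, the expected number of anticomplete pairs of $s$-sets is at most $(2n)^{2s}e^{-ps^2}=o(1)$. Now delete $n$ vertices from each side, including one from every short cycle.

Let $\mathcal H$ be the class given by the disjoint union of the graphs $G_n$. It excludes $\mathcal Q$. Its VC dimension is at most two, since a shattered triple gives a cycle of length six.

Put $n=\lfloor\sqrt{m_n}\rfloor$ and $c=\beta/5$. Choose a classifier $h$ and points $z_1,\dots,z_{m_p}$ of $G_n$ uniformly and independently. Fix the seed and a proper subset $I$ of the indices, and condition on $\Lambda=\{z_i:i\in I\}$, labeled positive. At most $m_n^c$ messages have prior weight at least $m_n^{-c}$.

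For each such message, let $R$ be the set of points of $G_n$ accepted by $\Phi(\Lambda,\sigma)$. If $|R|<n^{1-\beta}$, then $R$ contains the remaining $z_i$ with probability at most $n^{-\beta}$. Otherwise, $R$ is anticomplete to $h$ with probability at most $n^{-\beta}$. Hence the probability that some such $I$ and $\sigma$ give $\{z_1,\dots,z_{m_p}\}\subseteq R\subseteq h$ is at most
$$2^{m_p}m_n^c\,n^{-\beta}\le m_n^{2c}\,n^{-\beta}=o(1).$$

With probability $1-o(1)$, the vertex $h$ has between $1$ and $n/2$ neighbors. Let the positive distribution be uniform on its non-neighbors in $G_n$, and let the negative distribution be uniform on its neighbors. The positive sample can be coupled to equal $(z_i)$ except with probability $m_pn^{-1/2}=o(1)$. The negative sample contains every neighbor of $h$ except with probability $ne^{-n}$. When both events hold, consistency requires $\{z_1,\dots,z_{m_p}\}\subseteq R\subseteq h$. Averaging over $h$ finishes the proof. ■

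## 4. Sample Compression from Positive Examples

Excluding a single forest removes this obstruction and all others.

**Theorem 3** *For every forest $Q$ there is a constant $C$ such that every class $\mathcal H$ excluding $Q$ has a randomized reconstruction function $\Phi$ with the following property. Let $h\in\mathcal H$, let $P\subseteq h$ have at most $m_p$ points, let $\delta\in(0,1]$, and put $\ell=\log_2(4m_p)$. With probability at least $1-\delta$ over the seed, there are $\Lambda\subseteq P$ and a binary message $\sigma$ such that*
$$P\subseteq\Phi(\Lambda,\sigma)\subseteq h,\qquad|\Lambda|\le C\ell,\qquad|\sigma|\le C\big(\ell\log_2\ell+\ln(1/\delta)\big).$$

We will deduce this from the structural theorem announced in the introduction.

**Theorem 4** *For every forest $Q$ there are integers $k,K$ and constants $\eta,c>0$ with the following property. For every finite bipartite graph $G$ excluding $Q$, there is a randomized procedure that maps $K$ points to $k$ sets of points. Suppose that the $K$ points are drawn independently from a distribution $\mu$ with $\mu(\Gamma(h))\le\eta$ for every classifier $h$. Then, with probability at least $c$, all $k$ sets have measure at least $c$ and every classifier is anticomplete to at least one of them.*

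The procedure knows $G$ but not $\mu$. Section 4.1 prepares two tools. Section 4.2 finds one large set that is anticomplete to many classifiers. Section 4.3 passes from many classifiers to all of them.

### 4.1 Trees and a Sorting Lemma

For $k\ge2$, define rooted trees $F_0,F_1,\dots$ as follows. The tree $F_0$ is a single vertex. To form $F_{i+1}$, take $k$ disjoint copies of $F_i$ and join a new vertex to their roots. The root of $F_{i+1}$ is the root of *one of those copies*.

A *copy* of $F_i$ in $G$ is a map that sends the two color classes of $F_i$ to opposite sides of $G$ and preserves both adjacency and non-adjacency. It need not be injective, and we speak of the vertices of a copy with multiplicity. A vertex of $G$ is *properly attached* to a copy if it is adjacent to the root and to no other vertex of the copy. We will use the following rule twice.

**Gluing rule.** *If $v$ is properly attached to each of $k$ pairwise anticomplete copies of $F_i$, then $v$ and these copies form a copy of $F_{i+1}$. Any of the $k$ roots may serve as its root.*

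**Lemma 5** *For every forest $Q$ there are $k$ and $N$ such that no graph excluding $Q$ contains a copy of $F_N$.*

**Proof** The forest $Q$ is an induced subgraph of a tree, with its bipartition respected. Hence, for some $q$ and $j$, it occurs among the non-leaf vertices of the complete $q$-ary tree of depth $2j$, under either assignment of sides.

Take $k=q+1$. Each $F_{i+1}$ contains $F_i$ with the same root. So the root of $F_{i+q}$ has $q$ children, each of which has $q$ children that root subtrees containing $F_i$. By induction, $F_{qj}$ contains the complete $q$-ary tree of depth $2j$.

Put $N=qj$. Distinct non-leaf vertices of a tree have distinct neighborhoods, so every copy of $F_N$ is injective on them. Every copy therefore contains $Q$. ■

Fix these $k$ and $N$, and put $L=|V(F_N)|$ and $\theta=1/(2L)$.

**Conventions.** Through Section 4.3, $G$ is finite and excludes $Q$. A procedure knows $G$, may use randomness, and may draw from unknown distributions $\mu$ on points and $\nu$ on classifiers. The measure of a set on either side refers to the corresponding distribution.

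A quantity is *bounded* if it is at most a constant. A set is *large* if its measure is at least a positive constant. We can *obtain* an outcome if some procedure achieves it, using a bounded number of draws, with probability at least a positive constant. These constants may depend on $Q$ and on the constants in the hypothesis at hand. They never depend on $G$, $\mu$, $\nu$, or the sparsity parameter $\eta$, which is chosen last and sufficiently small.

A bounded number of such steps can be composed. A procedure can draw from a large set, because a draw lands in that set with constant probability. It can also guess among a bounded number of alternatives, so it may branch on facts that it cannot check. We always describe the execution in which all steps and guesses succeed.

The next lemma sorts large sets by a weight and separates them at the same time.

**Lemma 6** *Let $D_1,\dots,D_p$ be a bounded number of large sets, each lying within one side of $G$. Let $\Omega$ be a finite set with weights $w\ge0$. For each $v\in\bigcup_i D_i$, suppose that we are given a set $S_v\subseteq\Omega$ with $t(v):=w(S_v)>0$ and an upward closed family $\mathcal G_v$ of subsets of $\Omega$. Assume that*

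*(a) for every $\omega\in\Omega$, the set $\{v:\omega\in S_v\}$ has measure at most $L\eta$ on each side;*

*(b) for some bounded $M$ and every $v$, a sample of $M$ independent draws from $S_v$, with probabilities proportional to $w$, belongs to $\mathcal G_v$ with probability at least $1/2$.*

*Then we can obtain a renumbering of the sets, large subsets $D_i'\subseteq D_i$, and sets $Y_i\subseteq\Omega$ such that $Y_i\in\mathcal G_v$ for all $v\in D_i'$, and*
$$t(u)\le t(v)\quad\text{and}\quad Y_i\cap S_u=\emptyset\qquad\text{whenever } v\in D_i',\ u\in D_j',\ i<j.$$

**Proof** The conclusions survive further shrinking of the sets. It therefore suffices to obtain them for $i=1$ and then repeat with the other $p-1$ sets.

We use a simple fact. If $z$ is drawn from $D$ and $\varphi$ is any real function, then $\{v\in D:\varphi(v)\ge\varphi(z)\}$ has relative measure less than $\gamma$ with probability at most $\gamma$. The same holds with the inequality reversed.

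Draw $y_i$ from each $D_i$, and renumber so that $t(y_1)$ is largest. Replace $D_1$ by its subset where $t\ge t(y_1)$, and each other $D_j$ by its subset where $t\le t(y_j)$. By the fact, with probability at least $1/2$ every set keeps at least a $1/(4p)$ fraction of its measure. This gives the inequalities on $t$.

Next, let $\omega_1,\omega_2,\dots$ be independent elements of $\Omega$ with probabilities proportional to $w$. Let $\tau(v)$ be the first time at which $\{\omega_1,\dots,\omega_\tau\}\in\mathcal G_v$. It is almost surely finite by (b). Draw fresh $z_i$ from each $D_i$, and put
$$Y_1=\{\omega_1,\dots,\omega_{\tau(z_1)}\},\qquad U=\bigcup_{j>1}S_{z_j},\qquad\rho=\frac{w(S_{z_1}\cap U)}{t(z_1)}.$$
By (a), and since the sets are large, $\mathbb E\rho\le1/(4M)$ when $\eta$ is small enough.

Let $E$ be the event $Y_1\cap U=\emptyset$. Given the $z_i$, consider the first $M$ terms of the sequence that fall in $S_{z_1}\cup U$. This union has weight at most $p\,t(z_1)$, so these terms all lie in $S_{z_1}$ with probability at least $p^{-M}$. Conditionally on that, they form a member of $\mathcal G_{z_1}$ and avoid $U$ with probability at least $1/2-M\rho$. In that case $E$ holds. Thus $\Pr(E)\ge p^{-M}/4$.

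Now set
$$D_1'=\{v\in D_1:\tau(v)\le\tau(z_1)\},\qquad D_j'=\{u\in D_j:S_u\cap Y_1=\emptyset\}\quad(j>1),$$
and let $\gamma=p^{-M}/(8p)$. By the fact, $D_1'$ has relative measure less than $\gamma$ with probability at most $\gamma$. For $j>1$, the draw $z_j$ is independent of $D_j'$, and it belongs to $D_j'$ on $E$. So the probability that $E$ holds while $D_j'$ has relative measure less than $\gamma$ is also at most $\gamma$. All $p$ sets are therefore large with probability at least $p^{-M}/8$. ■

### 4.2 Finding One Anticomplete Pair

Scott et al. (2023) proved that the pair in the next lemma exists. We need to find it from a bounded number of draws. The use of a sequence of blocks, of trees rooted in an extreme block, of a random order on trees, and of re-rooting comes from their work and from Chudnovsky et al. (2020). Those arguments compare the sizes of sets throughout, and our procedure cannot measure small sets. We use linear programming duality and Lemma 6 instead.

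**Lemma 7** *If $\mu(\Gamma(h))\le\eta$ for every classifier $h$, then we can obtain a large set of points and a large set of classifiers that are anticomplete.*

**Proof** We may also assume that $\nu(\Gamma(x))\le\eta$ for every point $x$. Indeed, suppose that this case is proved with sparsity parameter $\eta_0$. Draw a bounded number of classifiers and delete their neighbors. By the $\varepsilon$-net theorem, with probability at least $1/2$ every remaining point has $\nu(\Gamma(x))\le\eta_0$. For small $\eta$, the remaining points have measure at least $1/2$, and we can condition $\mu$ on them.

A *system of length $n$* consists of large sets of points $A_1,\dots,A_n$ and large sets of classifiers $B_1,\dots,B_n$. These *blocks* need not be disjoint. An *end* $e$ is a choice of a side and of a direction, left or right, so there are four ends.

An *$e$-copy* of $F_i$ is a copy rooted on the side of $e$, together with an assignment of each of its vertices to a block containing it. If $e$ is a left end, we require the root's block to have a strictly smaller index than the blocks of all other vertices on the root's side. If $e$ is a right end, we require a strictly larger index.

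The system *has ranks* $(r_e)$ if, for each $e$, it contains no $e$-copy of $F_{r_e}$. This property survives shrinking and deleting blocks. Since blocks are nonempty, every $r_e$ is at least one. By Lemma 5, a system of any length whose blocks are the whole sides has all four ranks equal to $N$. The lemma therefore follows from at most $4N$ applications of the next claim.

*Claim. For each $n$ there is an $n'$ such that, from a system of length $n'$ with ranks $r_e\le N$, we can obtain either a large anticomplete pair, or a system of length $n$ with one rank lowered by one and the others unchanged.*

Put $n_1=2n^2$ and $k_1=4n_1k$. By Ramsey's theorem, choose $J$ so that every two-coloring of the triples of $\{1,\dots,J\}$ has a monochromatic set of size $k_1+1$. Let $n'=Jn_1$. Divide the system into $J$ consecutive *units*, each with $n_1$ blocks on each side.

*Processing a unit.* To process unit $j$, let $\Omega$ consist of all $e$-copies of $F_{r_e-1}$ in its current blocks, for all four ends $e$. For a vertex $v$ of $G$, let $S_v$ be the set of copies in $\Omega$ that contain a neighbor of $v$. Let $S_v^*\subseteq S_v$ be the set of those to which $v$ is properly attached. Define the matrix
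$$a(v,\omega)=\mathbf 1[\omega\in S_v^*]-\theta\,\mathbf 1[\omega\in S_v].$$

Apply Farkas' lemma to each $v$. Either some $w\ge0$ has $aw\ge0$ and $(aw)_v>0$, or some $\alpha\ge0$ has $a^{\mathsf T}\alpha\le0$ and $\alpha(v)>0$. Summing these solutions gives weights $w\ge0$ on $\Omega$ and $\alpha\ge0$ on the vertices such that, with $V_0=\{v:\alpha(v)>0\}$,
$$\sum_v\alpha(v)\,a(v,\omega)\le0\quad\text{for all }\omega\in\Omega,\tag{2}$$
$$w(S_v^*)>\theta\,w(S_v)\quad\text{for all }v\notin V_0.\tag{3}$$
These weights are computed without knowing $\mu$ or $\nu$.

*Case 1: $V_0$ contains at least half the measure of some block $D$ of the system.* We show that the claim follows.

Put $t(v)=\alpha(\Gamma(v))$. Shrink each block of unit $j$ to its part where $t=0$ or to its part where $t>0$, whichever has greater measure. If $t=0$ on a block on the side opposite to $D$, that block is anticomplete to the large set $V_0\cap D$ found above, and we are done. So assume that $t>0$ on all $n_1$ blocks of that side.

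Apply Lemma 6 to the blocks of the unit on which $t>0$. Use the vertex set of $G$ as the ground set, with weights $\alpha$ and sets $\Gamma(v)$. Let $\mathcal G_v$ consist of the sets that meet $\Gamma(u)$ for every $u$ with $\alpha(\Gamma(u)\cap\Gamma(v))>\theta t(v)$. Condition (a) is sparsity, and (b) is the $\varepsilon$-net theorem. Place the blocks with $t=0$ last. We obtain an order on the $2n_1$ shrunken blocks such that
$$t(u)\le t(v)\quad\text{and}\quad\alpha(\Gamma(u)\cap\Gamma(v))\le\theta\,t(v)\tag{4}$$
whenever $u$ lies in a later block than $v$. Also $t>0$ on the first $n_1$ blocks.

At least $n^2$ of the first $n_1$ blocks lie on one side. At least $n^2$ of the last $n_1$ blocks then lie on the other side. By the Erdős–Szekeres theorem, there are $n$ of the former whose new order is either their original order or its reverse. Keep these, together with any $n$ of the latter, in their original positions. This gives a system of length $n$. Let $e$ be its end at which the block that is earliest in the new order lies.

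Suppose that this system has an $e$-copy $\omega$ of $F_{r_e-1}$, with root $z$. Then $\omega\in\Omega$ and $t(z)>0$. Moreover, Equation 4 holds with $v=z$ for every other vertex $u$ of $\omega$. So the vertices properly attached to $\omega$ have $\alpha$-weight at least
$$t(z)-(L-1)\theta\,t(z)>t(z)/2.$$
The vertices with a neighbor in $\omega$ have weight at most $L\,t(z)$. Since $\theta L=1/2$, this contradicts Equation 2. Hence $r_e$ has been lowered by one.

*Case 2: there is no such block.* Remove $V_0$ from all blocks outside unit $j$. Apply Lemma 6 to these blocks, with ground set $\Omega$, weights $w$, and sets $S_v$. Let $\mathcal G_v$ consist of the sets that meet $S_v^*$. Condition (a) holds because a copy has at most $L$ vertices. By Equation 3, we have $w(S_v)>0$, and (b) holds with $M=2L$.

We obtain a linear order $\prec_j$ on the shrunken blocks outside unit $j$, with the following property.

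> (∗) Every vertex of such a block $D$ is properly attached to some copy in $\Omega$ that is anticomplete to all blocks following $D$ in $\prec_j$.

*Case 1 must occur.* A *round* processes the $J$ units in turn. We stop as soon as Case 1 occurs. Suppose that it does not occur in $k_1((2n')!)^J$ rounds, which is a bounded number. Then some $k_1$ rounds produce the same orders $\prec_1,\dots,\prec_J$. Select these rounds.

Say that unit $j$ *prefers* unit $b$ to unit $b'$ if the $\prec_j$-first block of $b$ precedes every block of $b'$. Color each triple $b<j<b'$ according to whether $j$ prefers $b$ or $b'$. Read a monochromatic set of size $k_1+1$ starting from its preferred end. This gives distinct units $b,j_1,\dots,j_{k_1}$ such that $j_l$ prefers $b$ to $j_{l'}$ whenever $l<l'$.

Unit $b$ has $2n_1$ blocks. So one of them, say $D$, is the $\prec_{j_l}$-first block of $b$ for at least $2k$ values of $l$. Take a vertex $v$ that remains in $D$ after all the rounds. For each of these values of $l$, apply (∗) to unit $j_l$ in the $l$-th selected round. This gives a copy $\omega_l$ to which $v$ is properly attached.

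These copies are pairwise anticomplete. Indeed, for $l<l'$, the copy $\omega_l$ is anticomplete to all blocks of unit $j_{l'}$ as they stand after the step that produced $\omega_l$. The copy $\omega_{l'}$ is chosen later, inside those blocks.

All the roots lie on the side opposite to $v$. Hence $k$ of the copies are $e$-copies of $F_{r_e-1}$ for the same end $e$. Glue them through $v$, assign $v$ to $D$, and choose the root that lies in the unit farthest in the direction of $e$. The result is an $e$-copy of $F_{r_e}$ in the original system. This contradiction proves the claim. ■

### 4.3 Covering Every Classifier

Lemma 7 serves only a fraction of the classifiers, and the target may not be among them. To serve all of them, we use the minimax theorem to associate a bounded set of classifiers with each point. It will suffice to apply Lemma 7 to these.

**Proof of Theorem 4** We may assume that $G$ has a classifier. Consider copies rooted at points. A classifier *pierces* such a copy if it is adjacent to a non-root vertex.

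Put $\varepsilon_i=(20k^2L)^{i-N}$. Call a point $x$ *$i$-good* if there is a distribution on copies of $F_i$ rooted at $x$ under which each fixed classifier pierces the copy with probability at most $\varepsilon_i$. Every point is $0$-good, and by Lemma 5 no point is $N$-good. So for some $i<N$, which the procedure guesses, the set
$$A=\{x:\ x\text{ is }i\text{-good but not }(i+1)\text{-good}\}$$
has measure at least $1/N$.

For $x\in A$, fix a distribution $\pi_x$ witnessing that $x$ is $i$-good. Since $x$ is not $(i+1)$-good, the minimax theorem gives a distribution $\lambda_x$ on classifiers such that
$$\Pr_{g\sim\lambda_x}[g\text{ pierces }\omega]>\varepsilon_{i+1}\quad\text{for every copy }\omega\text{ of }F_{i+1}\text{ rooted at }x.\tag{5}$$
If there is no such copy, any $\lambda_x$ will do.

Apply the $\varepsilon$-net theorem, with $\varepsilon=\varepsilon_i$, to $\lambda_x$ and to the law of each classifier vertex of a copy drawn from $\pi_x$. This gives a bounded list of classifiers $s_1(x),\dots,s_M(x)$ such that every point $y$ adjacent to none of them satisfies
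$$\lambda_x(\Gamma(y))\le\varepsilon_i,\qquad\Pr_{\omega\sim\pi_x}[y\text{ has a neighbor in }\omega]\le L\varepsilon_i.\tag{6}$$
All these choices depend only on $G$ and $i$.

Start with $A_1=\dots=A_k=A$. For each ordered pair $l\ne l'$ and each $j\le M$ in turn, apply Lemma 7 to the following two distributions. Points are drawn from $\mu$ conditioned on the current $A_{l'}$. Classifiers are drawn as $s_j(x)$, where $x$ is drawn from $\mu$ conditioned on the current $A_l$. Since $A_{l'}$ is large, the sparsity hypothesis holds for small $\eta$.

If the lemma returns the pair $(A',B')$, replace $A_{l'}$ by $A_{l'}\cap A'$ and replace $A_l$ by $\{x\in A_l:s_j(x)\in B'\}$. After this bounded number of steps, we have obtained large sets such that
$$s_j(x)\text{ is anticomplete to }A_{l'}\quad\text{for all }j,\text{ all }l\ne l',\text{ and all }x\in A_l.\tag{7}$$

These are the required sets. Suppose, to the contrary, that some classifier $h$ has a neighbor $x_l\in A_l$ for every $l$. Independently draw $\omega_l\sim\pi_{x_l}$ for $l=1,\dots,k$, and draw $g\sim\lambda_{x_1}$. The following bounds hold.

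| Event | Probability at most | Reason |
|---|---|---|
| $h$ pierces some $\omega_l$ | $k\varepsilon_i$ | $i$-goodness |
| a classifier of some $\omega_l$ pierces some $\omega_{l'}$, $l'\ne l$ | $k^2L\varepsilon_i$ | $i$-goodness, independence |
| some $x_{l'}$ has a neighbor in some $\omega_l$, $l\ne l'$ | $k^2L\varepsilon_i$ | Equations 6 and 7 |
| $g$ pierces some $\omega_l$ | $k\varepsilon_i$ | $i$-goodness, independence |
| $g$ is adjacent to some $x_l$, $l>1$ | $k\varepsilon_i$ | Equations 6 and 7 |

Their sum is at most $5k^2L\varepsilon_i=\varepsilon_{i+1}/4$.

Let $E$ be the event that none of the first three events occurs. Then $\Pr(E)\ge3/4$. On $E$, the gluing rule turns $h,\omega_1,\dots,\omega_k$ into a copy of $F_{i+1}$ rooted at $x_1$. Both $E$ and this copy are independent of $g$. By Equation 5, the probability that $E$ holds and $g$ pierces the copy is at least $3\varepsilon_{i+1}/4$. But $g$ can pierce it only if one of the last two events occurs, which has probability at most $\varepsilon_{i+1}/4$. This is a contradiction. ■

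### 4.4 The Compression Scheme and Its Consequences

**Lemma 8** *For every forest $Q$ there are $K$ and $c>0$ with the following property. Every class $\mathcal H$ excluding $Q$ has a random map $R$ from $X^K$ to subsets of $X$ such that, for every $h\in\mathcal H$ and every distribution $\mu$ on $h$,*
$$\Pr_{R,\ z\sim\mu^K}\big[R(z)\subseteq h\ \text{ and }\ \mu(R(z))\ge c\big]\ge c.$$

**Proof** First let $X$ be finite. Draw a bounded number of points and keep only the classifiers that contain all of them. The target $h$ is kept. With probability at least $1/2$, every kept classifier rejects measure at most $\eta$. Apply Theorem 4 to the kept classifiers, and return one of the $k$ sets at random.

For countable $X$, take finite sets increasing to $X$. The restrictions of $\mathcal H$ to these sets exclude $Q$. Extend their random maps arbitrarily, and regard them as random elements of the compact metrizable space $\{0,1\}^{X^K\times X}$. Let $R$ be a subsequential limit in distribution.

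Suppose that $\mu$ has finite support and that $Z\subseteq X\setminus h$ is finite. The event that $R(z)\cap Z=\emptyset$ and $\mu(R(z))\ge c$ depends on finitely many coordinates, so its probability remains at least $c$ in the limit. Now let $Z$ increase to $X\setminus h$. A general $\mu$ is a total variation limit of finitely supported distributions on $h$, and the statement follows for it with $c/2$ in place of $c$. ■

**Proof of Theorem 3** The seed is a sequence $R_1,R_2,\dots$ of independent copies of $R$. The compressor maintains the set $U$ of uncovered points, initially $P$. At trial $j$ it looks for $z\in U^K$ with
$$R_j(z)\subseteq h\qquad\text{and}\qquad|R_j(z)\cap U|\ge c|U|.$$
If such a $z$ exists, the compressor records it and removes $R_j(z)$ from $U$.

Apply Lemma 8 to the uniform distribution on $U$. While $U$ is nonempty, each trial succeeds with conditional probability at least $c$. The set $U$ is empty after at most $r=\lfloor c^{-1}\ln m_p\rfloor+1$ successes. By a Chernoff bound, $O(r+\ln(1/\delta))$ trials suffice with probability at least $1-\delta$.

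Let $\Lambda$ consist of the recorded points, of which there are at most $Kr$. The message uses one bit per trial to indicate success. For each success, it also gives the positions of the $K$ recorded points in $\Lambda$, under a fixed enumeration of $X$. The reconstruction function returns the union of the corresponding sets $R_j(z)$. This union contains $P$ and lies in $h$, and the stated size bounds follow. ■

The training data need not be realizable for this scheme to apply.

**Corollary 9** *Let $\mathcal H$ exclude a forest $Q$, and let any learning algorithm choose $h\in\mathcal H$ from the training set, without using the seed. Compress the positive examples that $h$ classifies correctly. Let $f$ be the reconstruction, and let $k_p$ be its number of errors on positive training examples, which is at most that of $h$. With probability at least $1-\delta$, we have $\mathrm{er}_{\mathcal N}(f)\le\mathrm{er}_{\mathcal N}(h)$ and, whenever the denominator is positive,*
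$$\mathrm{er}_{\mathcal P}(f)\le\frac{k_p\ln m_p+C'\big(\ln^2(4m_p)+\ln(1/\delta)\big)}{m_p-d_p-k_p},$$
*where $d_p\le C'\ln(4m_p)$ and $C'$ depends only on $Q$.*

**Proof** Use Theorem 3 and Equation 1, each with confidence parameter $\delta/2$. Take $d_n=0$ and $P_\Lambda(\sigma)=2^{-2|\sigma|-1}$, and apply $1-e^{-x}\le x$. ■

Call a class *list learnable from positive examples* if the following holds for every $\varepsilon\in(0,1/2]$. Some randomized learner takes a fixed number of examples from any distribution $\mu$ on any $h\in\mathcal H$ and outputs a list of fixed length. With probability at least $1/2$, some member $f$ of the list satisfies $f\subseteq h$ and $\mu(f)\ge1-\varepsilon$.

**Theorem 10** *For a finite set $\mathcal Q$ of patterns, the following are equivalent.*

1. *Some pattern in $\mathcal Q$ is a forest.*
2. *Every class excluding all patterns in $\mathcal Q$ has a compression scheme as in Theorem 3, for some constant $C$.*
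3. *Every such class is list learnable from positive examples.*
4. *Every such class is list learnable from positive examples, with sample size and list length polynomial in $1/\varepsilon$.*

**Proof** Theorem 3 gives $1\Rightarrow2$. For $2\Rightarrow1$, fix $m_p$ with $C\ell<m_p$, take $\delta=1/4$ and the prior of Corollary 9, and let $m_n$ grow. If $\mathcal Q$ contained no forest, this would contradict Theorem 2.

For $1\Rightarrow4$, run $r=\lceil c^{-1}\ln(1/\varepsilon)\rceil$ rounds. In each round, draw $\lceil2K/\varepsilon\rceil$ examples. If at least $K$ of them are uncovered, give the first $K$ of those to a fresh copy of $R$, and add its output to the covered set. While the uncovered measure exceeds $\varepsilon$, there are enough uncovered examples with probability at least $1/2$. So, with probability at least $c/2$, the round covers a $c$ fraction of that measure using a subset of $h$. Output the covered set after every round. This list succeeds with probability at least $(c/2)^r=\varepsilon^{O(1)}$, and polynomially many repetitions suffice.

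The implication $4\Rightarrow3$ is immediate. For $3\Rightarrow1$, suppose that $\mathcal Q$ contains no forest. Use the class, random target and coupling from the proof of Theorem 2, with $\varepsilon=1/2$ and $n\to\infty$. Outside an event of probability $o(1)$, the list agrees with one that is independent of $h$, and a successful member must contain at least $n/4$ points of $G_n$. Any fixed set of that size lies in $h$ with probability at most $n^{-\beta}$. So a list of fixed length succeeds with probability $o(1)$. ■

## 5. Discussion and Comparisons with Other Results

### 5.1 Earlier Results

The forest condition lies strictly between two classical conditions.

| Excluded pattern | Guarantee |
|---|---|
| any pattern | learning and compression from both classes (VC theory; Moran and Yehudayoff, 2016) |
| a forest | compression and list learning from the positive class (Theorem 10) |
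| a matching | learning a single classifier from the positive class (Geréb-Graus, 1989; Hanneke, 2024) |

The last row restates finiteness of the one-centered star number. Recent work refines or relaxes that row in other directions. Ben-David et al. (2026) study proper learners, and Hanneke et al. (2026) add membership queries. Theorem 10 places no restriction on the form of the output and uses no queries.

Cell decompositions give deterministic schemes of bounded size for semi-algebraic classes of fixed complexity, and more generally for classes definable in distal structures (Chazelle et al., 1991; Chernikov et al., 2020). The containers of Braverman et al. (2021) play a similar role for halfspaces. Theorem 3 assumes no geometry or definability. Chernikov and Starchenko (2018) used the absence of large homogeneous pairs as an obstruction to distality, and Theorem 2 rests on the same obstruction.

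The closest combinatorial result is that of Scott et al. (2023). They show that a sufficiently sparse bipartite graph excluding a forest has anticomplete sets containing a constant fraction of each side. Theorem 4 recovers this by the pigeonhole principle, and it strengthens it in two ways. A bounded number of sets serves *all* classifiers. These sets are also found from a bounded number of draws, whatever the size of the graph. Our compression scheme uses both properties.

### 5.2 Scope of the Results

Theorem 3 extends to conjunctions and disjunctions of $r$ features from a class that excludes a forest, with $r$ times as many retained examples. For a conjunction, compress the positive examples once for each feature and intersect the outputs. For a disjunction, divide the positive examples among the features and take the union.

For the SCM with data-dependent balls in unrestricted dimension, the dependence on $m_n$ cannot be removed. Put adjacent vertices of $G_n$ at distance $1$ and all other pairs at distance $1+\gamma$. For small $\gamma>0$ this metric is Euclidean, being a perturbation of a regular simplex. Add the vertex $h$ to the negative examples. The sample in Theorem 2 is then classified correctly by the complement of a single data-dependent ball, and the same counting argument applies.

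Four limits should be stated. First, the dichotomy concerns families defined by forbidden patterns, and it does not characterize individual classes. Halfspaces of sufficiently large fixed dimension, for example, contain every forest and are still compressible through cell decompositions. Second, our scheme uses a random seed, although the lower bound allows one as well. Third, the constants are very large, and we make no claim of computational efficiency. Finally, Corollary 9 is not a numerical improvement on class-wise uniform convergence. Its content is that a compression argument can certify the minority error at every level of imbalance.

## 6. Conclusion

The compression bound for imbalanced data deteriorates as the majority class grows. We have determined, for every family of classes defined by finitely many forbidden patterns, whether a better scheme can prevent this. It can exactly when one of the patterns is a forest. In that case, logarithmically many minority examples and a short message describe a classifier that accepts the whole positive sample and makes no false positive.

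It remains open whether the random seed can be removed, whether the number of retained examples can be made independent of $m_p$, and whether compressibility from the minority class has a combinatorial characterization for individual classes.
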